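\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}{Open Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\view}{\mathsf{view}}

\title{An Optimal Adaptivity Hierarchy Theorem for Property Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

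\begin{document}
\maketitle

\begin{abstract}
A tester is \emph{$k$-round-adaptive} if it submits its queries in $k+1$ batches. Canonne and Gur (2017) proved that each additional round can help: for strings of length $N$ over an alphabet of polynomial size, the $k$'th round can lower the query complexity from $N^{1-\alpha}$ to $\tilde O(k)$. We study the quantitative question that their theorem leaves open:
\begin{quote}\itshape
How much can a single round of adaptivity be worth?
\end{quote}
For a constant $c>0$ and every $1\le k\le cN/\log N$, we construct an explicit property of $N$-bit strings that has a $k$-round-adaptive tester with $O(k\log N)$ queries, while every $(k-1)$-round-adaptive tester must read $99\%$ of the input. Both bounds, and the range of $k$, are optimal up to constant factors. This is one case of a trade-off that covers all alphabet sizes. In the setting of Canonne and Gur, the trade-off replaces $\tilde O(k)$ by the optimal $O(k)$.

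We also show that one property can separate all consecutive levels of the hierarchy, by prescribed amounts. For every sequence $N\ge q_0\ge\dots\ge q_K\ge CK\log N$, where $C$ is a constant, some property of $N$-bit strings has $k$-round query complexity between $0.99q_k$ and $q_k$ for all $k\le K$.
\end{abstract}

\tableofcontents

\section{Introduction}

A property tester~\cite{RS96,GGR98} receives query access to a string $z\in\Sigma^N$. It must accept if $z$ belongs to a property $\cP$, and reject if more than an $\eps$ fraction of $z$ has to be changed to reach $\cP$. The number of queries this takes can depend greatly on whether the tester may see some answers before choosing further queries.

Canonne and Gur~\cite{CG17} proposed to measure this resource in rounds. A \emph{$k$-round-adaptive} tester submits $k+1$ batches of queries, each chosen after the earlier batches have been answered. Their hierarchy theorem states that for every $\alpha\in(0,1)$ there is $\beta>0$ such that, for all $k\le n^\beta$, some property of strings of length $n^{1+\alpha}$ over $\F_n$ can be tested with $\tilde O(k)$ queries in $k$ rounds, but needs $\Omega(n)$ queries in $k-1$ rounds.\footnote{The decision tree bound underlying their proof is $\Omega(n/(k^2\log n))$. We compare with the stronger, stated form. In their proof, as in ours, the lower bound is for a sufficiently small constant $\eps$.}

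This separation is large, but it leaves room on every side. The lower bound is polynomially smaller than the input length, the alphabet has polynomial size, and the upper bound is not known to be the best possible. The theorem also concerns only two levels of the hierarchy at a time. This leads to the following question.

\begin{quote}\itshape
What is the largest possible gap between two consecutive levels, and how can the query complexity of a single property vary across all levels?
\end{quote}

\subsection{Our Results}

Our main result determines the largest gap. We state it first for binary strings and constant $\eps$. Below, $c$ and $C$ denote positive constants.

\begin{theorem}[Informal; see Theorems~\ref{thm:main} and~\ref{thm:converse}]\label{thm:intro1}
For every $N$ and $1\le k\le cN/\log N$ there is an explicit property $\cP\subseteq\{0,1\}^N$ such that:
\begin{enumerate}
\item $\cP$ has a $k$-round-adaptive one-sided tester with $O(k\log N)$ queries, and
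\item every $(k-1)$-round-adaptive two-sided tester for $\cP$ makes more than $0.99N$ queries.
\end{enumerate}
Moreover, every property of $N$-bit strings that satisfies the second item requires $\Omega(k\log N)$ queries in $k$ rounds.
\end{theorem}

More generally, suppose that the alphabet has size $s$, and that we want $k-1$ rounds to require more than $T\le0.99N$ queries. We achieve this with a property whose $k$-round query complexity is
\[
O\left(k+\frac{k\log T}{\log s}+\frac{k\log k+\log N}{\log (N/T)}\right),
\]
provided that the expression in parentheses is at most $cT$. The following table lists three special cases, all in terms of the input length $N$. Constants may depend on $\alpha$.

\begin{center}
\begin{tabular}{lcccc}
\hline
 & alphabet size & $k$ rounds & $k-1$ rounds & range of $k$\\
\hline
\cite{CG17} & $N^{1-\alpha}$ & $O(k\log k)+\mathrm{poly}(1/\eps)$ & $\Omega(N^{1-\alpha})$ & $N^{\beta}$\\
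This work & $N^{1-\alpha}$ & $O(k+1/\eps)$ & $N^{1-\alpha}$ & $cN^{1-\alpha}$\\
This work & $N^{1-\alpha}$ & $O(k\log k+(\log N)/\eps)$ & $0.99N$ & $cN/\log N$\\
This work & $2$ & $O((k+1/\eps)\log N)$ & $0.99N$ & $cN/\log N$\\
\hline
\end{tabular}
\end{center}

For constant $\eps$, we prove that this trade-off is optimal up to a constant factor whenever $\log s=O(k)$, or $k\log k\ge\log N$, or $T\le N/\log(sN)$. These cases include all bounded alphabets and the whole setting of~\cite{CG17}. In the remaining cases our bounds differ by a factor of $O(\log\log(sN))$.

Our second result says that, above the $k\log N$ threshold, the only constraint on the query complexities at different levels is that they do not increase.

\begin{theorem}[Informal; see Theorem~\ref{thm:profile}]\label{thm:intro2}
For every sequence of integers $N\ge q_0\ge q_1\ge\dots\ge q_K\ge CK\log N$ there is a property $\cP\subseteq\{0,1\}^N$ whose $k$-round query complexity lies between $0.99q_k$ and $q_k$ for every $0\le k\le K$.
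\end{theorem}

The first open problem of~\cite{CG17} asks for one property that separates each of the first $K$ levels from the preceding one. The choice $q_k=\lceil N^{1/(k+1)}\rceil$ gives such a property for every fixed $K$ and all large $N$. Their second problem, which asks for strong separations by natural properties, is not addressed here. We add two more.

\begin{openproblem}[Large alphabets and few rounds]
Let $s=N$ and $\eps$ be constant. How small can the $1$-round query complexity be for a property that needs $N/2$ non-adaptive queries? We place it between $\Omega(\log N/\log\log N)$ and $O(\log N)$.
\end{openproblem}

\begin{openproblem}[Small proximity parameters]
Does Theorem~\ref{thm:intro1} hold with a tester that makes $O(k\log N+1/\eps)$ queries for every $\eps$?
\end{openproblem}

\subsection{Previous Work}

The gap between non-adaptive and fully adaptive testers can be $\Omega(\sqrt n)$ versus $O(1)$ for bounded-degree graphs on $n$ vertices~\cite{RS06}, and nearly quadratic for dense graphs~\cite{GW21}. For bounded adaptivity, the closest work is~\cite{CG17}, and we know of no later improvement to its main theorem. Ben-Eliezer and Canonne~\cite{BC18} obtained a hierarchy for one natural property, $(1,3,2)$-pattern freeness. Their bounds separate $r$ batches from $2^{r+3}$ batches, whereas Theorem~\ref{thm:intro2} separates consecutive levels. Chen, Chen, Cui, Pires and Stockwell~\cite{CCCPS25} proved nearly tight constant-round lower bounds for monotonicity testing.

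The proof in~\cite{CG17} encodes a pointer chasing instance by a code that is both locally testable and relaxed locally decodable. Its ingredients have since been improved. There are now locally testable codes of constant rate~\cite{DELLM22,PK22}, relaxed locally decodable codes of constant rate with polylogarithmic locality~\cite{KM24,CY24}, and sharper bounds for pointer chasing~\cite{Yeh20,MYZ24}. Substituting them does not give Theorem~\ref{thm:intro1}, for two reasons. First, when chasing $k$ out of $n$ pointers, one can save a round by reading $O(n/k)$ random pointers in advance~\cite{NW93}. Second, relaxed local decoding of a constant-rate binary code costs $\Omega(\log n/\log\log n)$ queries~\cite{GGS26}. Our construction uses neither kind of code.

\paragraph{Ideas from other settings.} Our basic tool is a locally computable extractor. It follows the sample-then-extract approach of Nisan and Zuckerman~\cite{NZ96} and Vadhan~\cite{Vad04}, with an expander walk as the sampler (see also Lu~\cite{Lu04}). Dziembowski and Pietrzak~\cite{DP07} forced many rounds of interaction by using each output of an extractor as the next seed, and we use the same idea. That a short string can turn a hard testing problem into an easy one was shown by Gur and Rothblum~\cite{GR13}. Making the algorithm compute such a string from its input is reminiscent of cheat sheets~\cite{ABK16}. Comparing a random member of the property with a uniform string is the approach of~\cite{BHR05}, and scaling a hard property by repetition is taken from~\cite{GKNR12}. Our contribution is a property built from these tools in which the extractor chain needs no protection against errors, together with an analysis that loses only constant factors. The sources of our round reductions are credited in Section~\ref{sec:converse}.

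\subsection*{Organization}
Section~\ref{sec:prelim} collects the probabilistic tools, and Section~\ref{sec:def} describes the model. The hierarchy theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:profile} derives the hierarchy for a single property. Section~\ref{sec:converse} gives three ways of removing rounds, which yield the optimality statements.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary unless a base is shown, and $[n]=\{1,\dots,n\}$. We write $\dist$ for relative Hamming distance. A string $z$ is \emph{$\eps$-far} from $\cP$ if $\dist(z,\cP)>\eps$, and \emph{$\eps$-close} otherwise. The restriction of $z$ to a set $A$ of coordinates is $z|_A$.

\paragraph{Expander walks.} A regular multigraph on a vertex set $V$ is a \emph{$\rho$-expander} if its random walk matrix $W$ satisfies $\|W-J\|\le\rho$ in operator norm, where all entries of $J$ equal $1/|V|$. The $h$'th power of a $\rho$-expander is a $\rho^h$-expander.

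\begin{fact}[{\cite{GG81}; see \cite[Theorem 8.2]{HLW06}}]\label{fact:expander}
For every integer $a\ge1$ there is an explicit $8$-regular $(5\sqrt2/8)$-expander on $\mathbb Z_a\times\mathbb Z_a$.
\end{fact}

We use the following standard form of the hitting property of expander walks.

\begin{lemma}\label{lem:walk}
Let $a_1,\dots,a_w$ be a random walk on a $\rho$-expander, started at a uniform vertex. Let $f_1,\dots,f_w\colon V\to[0,1]$ have means $\mu_1,\dots,\mu_w$. Then
\[
\Exp\prod_{i=1}^w f_i(a_i)\le\Big(\rho+\frac1w\sum_{i=1}^w\mu_i\Big)^w.
\]
\end{lemma}
\begin{proof}
Work in $L^2$ of the uniform distribution on $V$, and let $D_i$ denote multiplication by $\sqrt{f_i}$. The expectation equals $\langle\sqrt{f_1},(D_1WD_2)\cdots(D_{w-1}WD_w)\sqrt{f_w}\rangle$. We have $\|\sqrt{f_i}\|=\sqrt{\mu_i}$ and
\[
\|D_iWD_{i+1}\|\le\|D_iJD_{i+1}\|+\rho=\sqrt{\mu_i\mu_{i+1}}+\rho\le\sqrt{(\mu_i+\rho)(\mu_{i+1}+\rho)}.
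\]
So the expectation is at most $\prod_i(\mu_i+\rho)$, and the AM--GM inequality finishes the proof.
\end{proof}

\paragraph{Concentration.} Talagrand's inequality is needed only in Section~\ref{sec:sample}.

\begin{fact}[{\cite[Section 4.1]{Tal95}}]\label{fact:talagrand}
Let $S\subseteq[N]$ contain each element independently with probability $p$. For a non-empty family $\mathcal A$ of subsets of $[N]$, let $d(S,\mathcal A)=\sup_c\min_{S'\in\mathcal A}\sum_{i\in S\triangle S'}c_i$, where $c$ ranges over non-negative vectors of Euclidean norm $1$. Then for all $t\ge0$,
\[
\Pr[S\in\mathcal A]\cdot\Pr[d(S,\mathcal A)\ge t]\le e^{-t^2/4}.
\]
\end{fact}

\section{Testers with Bounded Adaptivity}\label{sec:def}

\begin{definition}[Round-adaptive testers~\cite{CG17}]
An algorithm with query access to $z\in\Sigma^N$ is \emph{$k$-round-adaptive} if it queries batches $Q_0,\dots,Q_k\subseteq[N]$, where $Q_i$ is determined by its coins and the answers to $Q_0,\dots,Q_{i-1}$. Its query complexity is the maximum of $\sum_i|Q_i|$ over all inputs and coins. It is an \emph{$\eps$-tester} for $\cP\subseteq\Sigma^N$ if
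\begin{enumerate}[(i)]
\item it accepts each $z\in\cP$ with probability at least $2/3$, and
\item it rejects each $z$ that is $\eps$-far from $\cP$ with probability at least $2/3$.
\end{enumerate}
The tester is \emph{one-sided} if it never rejects a member of $\cP$. We write $\Q_k(\cP,\eps)$ for the least query complexity of a $k$-round-adaptive $\eps$-tester for $\cP$, allowing two-sided error.
\end{definition}

\begin{remark}[Conventions]\label{rem:conv}
The quantity $\Q_k(\cP,\eps)$ is non-increasing in $k$ and in $\eps$. We may assume that a tester never repeats a query, and that its coins range over a finite set. Running $O(1)$ copies in parallel lowers the error to $1/10$ without adding rounds.
\end{remark}

Two simple transformations let us change the alphabet and the length. For $n\le N$ and $z\in\Sigma^n$, let $\rep_N(z)$ consist of the first $N$ symbols of $zzz\cdots$. Each coordinate of $z$ is copied between $N/(2n)$ and $2N/n$ times, so
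\begin{equation}\label{eq:rep}
\tfrac12\dist(z,z')\le\dist(\rep_N(z),\rep_N(z'))\le2\dist(z,z').
\end{equation}

\begin{lemma}\label{lem:reductions}
The following hold for every $k$ and $\eps$.
\begin{enumerate}[(a)]
\item Let $\Sigma'\subseteq\Sigma$, let $\phi\colon\Sigma\to\Sigma'$ be the identity on $\Sigma'$, and apply $\phi$ to strings symbol by symbol. If $\cP\subseteq(\Sigma')^N$, then $\Q_k(\phi^{-1}(\cP),\eps)=\Q_k(\cP,\eps)$.
\item If $\cP\subseteq\Sigma^n$ and $n\le N$, then $\Q_k(\cP,2\eps)\le\Q_k(\rep_N(\cP),\eps)\le\Q_k(\cP,\eps/4)+O(1/\eps)$.
\end{enumerate}
The reductions preserve one-sided error, and the $O(1/\eps)$ extra queries may be placed in any batch.
\end{lemma}
\begin{proof}
Part (a) follows from $\dist(z,\phi^{-1}(\cP))=\dist(\phi(z),\cP)$. For the first inequality in (b), run the tester on $\rep_N(z)$ and use~\eqref{eq:rep}. For the second, let $z$ be the first $n$ symbols of the input. Test $z$ with proximity parameter $\eps/4$, and compare the input with $\rep_N(z)$ at $\lceil4/\eps\rceil$ random positions. If the input is $\eps$-far from $\rep_N(\cP)$, then by~\eqref{eq:rep} either $z$ is $\eps/4$-far from $\cP$ or the input is $\eps/2$-far from $\rep_N(z)$.
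\end{proof}

\section{An Optimal Adaptivity Hierarchy}\label{sec:main}

For an input length $N$, an alphabet size $s\ge2$ and an integer $1\le T<N$, define
\[
\Phi_k=k+\frac{k\log T}{\log s}+\frac{k\log k+\log N}{\log(N/T)}\qquad(k\ge1).
\]

\begin{theorem}[Hierarchy Theorem]\label{thm:main}
For every $\delta\in(0,1/2]$ there are $C,\eps_0>0$ such that the following holds. Let $|\Sigma|=s\ge2$, $k\ge1$ and $C\Phi_k\le T\le(1-\delta)N$. Then there is an explicit property $\cP\subseteq\Sigma^N$ such that
\begin{enumerate}[(i)]
\item for every $\eps\in(0,1]$, $\cP$ has a one-sided $k$-round-adaptive $\eps$-tester with at most $C(\Phi_k+\Phi_1/\eps)$ queries, whose first batch lies within the first $C\Phi_k$ coordinates; and
\item $\Q_{k-1}(\cP,\eps_0)>T$.
\end{enumerate}
\end{theorem}

For $s=2$ and $T=\lceil0.99N\rceil$ we have $\Phi_k=\Theta(k\log N)$ for all $k\le N$, which gives the two items of Theorem~\ref{thm:intro1}. For $s=T=n$ and $N=n^{1+\alpha}$, the setting of~\cite{CG17}, we have $\Phi_k=O_\alpha(k)$ for all $k\le n$.

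Throughout this section, implicit constants depend only on $\delta$, and $C$ is chosen last. In particular, any quantity that is $O(\Phi_k)$ can be made an arbitrarily small fraction of $T$. Note also that $N>T\ge C$ and $\log(N/T)\ge\delta$.

\subsection{High-Level Overview}

An input has two main parts, $x$ and $y$. The string $x$ determines a chain of short \emph{seeds} $\sigma_1,\dots,\sigma_k$. The first seed is a prefix of $x$. Each seed $\sigma_i$ selects a few coordinates of $x$ and a linear hash function, and the hash of these coordinates is $\sigma_{i+1}$. The last seed selects a long linear map, each output of which depends on few coordinates. The property states that $y$ is the image of $x$ under this map.

A tester follows the chain in $k$ batches, and uses its last batch to check a few symbols of $y$. Changing one symbol of $x$ may change the entire chain, but this does not affect soundness. If most checks pass, then the input can be repaired by changing $y$ alone. This is why no encoding of $x$ is needed.

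A tester with one batch fewer must choose its last queries while $\sigma_k$ still looks uniform to it. Indeed, if a seed is independent of the set of coordinates read so far, then it selects many unread coordinates, even when $99\%$ of $x$ has been read. The next seed is then uniform, and the argument repeats. At the end of the chain, all of $y$ looks uniform. The tester therefore cannot distinguish a random member of the property from a uniform string, and a uniform string is far from the property by counting.

Each step of the chain may fail with probability about $1/k$, and each of the final checks with probability about $1/N$. These two requirements account for the terms $k\log k$ and $\log N$ in $\Phi_k$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $s$ is a power of two and $N\le T^2$. Then the property is defined in Section~\ref{sec:property}, item (i) is Lemma~\ref{lem:upper}, and item (ii) is Lemma~\ref{lem:lower}.

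In general, replace $s$ by the largest power of two not exceeding it, and $N$ by $\min(N,T^2)$. For $j\in\{1,k\}$, the first change at most doubles the second term of $\Phi_j$. The second change, if it has any effect, makes the third term at most $j+2$, because $k\le T$. So $\Phi_j$ grows by a factor of at most $4$. Also $T\le(1-\delta)T^2$. Apply the special case, and return to the original parameters by Lemma~\ref{lem:reductions}, placing the extra queries in the last batch. This changes $C$ and $\eps_0$ by constant factors.
\end{proof}

\subsection{Local Linear Extractors}

Let $\F$ be a field of size $s$, a power of two.

\begin{definition}
A linear map $F\colon\F^n\to\F^r$ is \emph{hidden from} $A\subseteq[n]$ if its restriction to $\{x:x|_A=0\}$ is onto.
\end{definition}

If $F$ is hidden from $A$ and $x$ is uniform, then $F(x)$ is exactly uniform conditioned on any value of $x|_A$. Deleting outputs of a hidden map leaves it hidden. If several maps are hidden from $A$ and depend on pairwise disjoint sets of coordinates, then their concatenation is hidden from $A$.

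\begin{lemma}\label{lem:extractor}
For every $\delta\in(0,1/2]$ there is an integer $B$ such that the following holds. Let $p\in[1/n,1-\delta]$ and $\eta\in(0,1)$, and let $r$ be an integer with
\begin{equation}\label{eq:r}
\frac{\log(n/\eta)}{\log s}+\frac{\log(1/\eta)}{\log(1/p)}\le r\le\frac nB.
\end{equation}
Then there are $m\ge n/(Br)$ and explicit linear maps $E_{\sigma,v}\colon\F^n\to\F^r$, for $\sigma\in\F^{Br}$ and $v\in[m]$, such that:
\begin{enumerate}[(i)]
\item \textsf{Locality:} for each $\sigma$, the maps $E_{\sigma,1},\dots,E_{\sigma,m}$ depend on pairwise disjoint sets of at most $Br$ coordinates each.
\item \textsf{Hiding:} for each $v$ and each $A\subseteq[n]$ with $|A|\le pn$, the map $E_{\sigma,v}$ is hidden from $A$ with probability at least $1-\eta$ over a uniform $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Parameters.} Choose an integer $D\ge1/\delta$ with $(1-\delta)^{D-1}\le\delta/8$, and set
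\[
B=700D^2,\qquad\rho=p^D,\qquad b=\lceil\log_s(1/\rho)\rceil.
\]
Since $2\rho\le p\delta/4\le p^{1/4}(1-p^{1/4})$, we have
\begin{equation}\label{eq:rho}
\sqrt p+2\rho\le p^{1/4}.
\end{equation}
From $p\ge1/n$ and~\eqref{eq:r} we get $b\le Dr$. From $b\le1+D\log(1/p)/\log s$ and~\eqref{eq:r} we get
\begin{equation}\label{eq:b}
b\cdot\frac{\log(1/\eta)}{\log(1/p)}\le Dr.
\end{equation}
Let $m$ be the power of $4$ with $9D^2r\le n/m<36D^2r$. Put $w=\lfloor n/(bm)\rfloor$ and $t=bw$. Then $t\ge n/m-b\ge(1-\frac1{9D})\,n/m$. As $\sqrt p\le1-\delta/2$, it follows that
\begin{equation}\label{eq:t}
8Dr\le t\le36D^2r\qquad\text{and}\qquad\sqrt p\,n\le tm\le n.
\end{equation}

\emph{Construction.} Identify $[m]$ with the group $V=\mathbb Z_{\sqrt m}\times\mathbb Z_{\sqrt m}$. Split the first $tm$ coordinates into \emph{cells} of $b$ coordinates each, indexed by $[w]\times V$. Take the $(6b\log s)$'th power of the graph on $V$ from Fact~\ref{fact:expander}. It has degree $s^{18b}$. It is a $\rho$-expander, because $(5\sqrt2/8)^6<1/2$ and $s^{-b}\le\rho$.

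The seed $\sigma$ specifies a walk $a_1,\dots,a_w$ on this graph and a Toeplitz matrix $M\in\F^{r\times t}$. The starting vertex takes $\lceil\log_sm\rceil\le r$ symbols, the steps take at most $18t$, and $M$ takes $r+t-1$. The total is at most $Br$, and any further symbols of $\sigma$ are ignored. Since $m$ and $s$ are powers of two, a uniform seed gives a random walk with an exactly uniform start, and an independent uniform Toeplitz matrix.

Define $E_{\sigma,v}(x)$ as $M$ times the contents of the cells $(1,a_1+v),\dots,(w,a_w+v)$ of $x$. Different values of $v$ use disjoint cells, which proves locality.

\emph{Hiding.} Fix $A$ and $v$. Let $u(i,a)$ be the number of coordinates of cell $(i,a)$ outside $A$, and let $u=\sum_iu(i,a_i+v)$. The map $E_{\sigma,v}$ is hidden from $A$ exactly when the corresponding $u$ columns of $M$ span $\F^r$.

For each nonzero $c\in\F^r$, the vector $c^{\top}M$ is uniform in $\F^t$. To see this, write $M_{ij}=\xi_{j-i}$ and let $i_0$ be the least index with $c_{i_0}\ne0$. The $j$'th entry of $c^\top M$ is $c_{i_0}\xi_{j-i_0}$ plus a combination of $\xi$'s with smaller indices. By a union bound over $c$, the failure probability for a fixed walk is therefore at most $\min(1,s^{r-u})$.

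Put $\theta=\rho^{1/b}\in[1/s,1)$, so that $\min(1,s^{r-u})\le\theta^{u-r}$. By convexity,
\[
\theta^{u(i,a)}\le\Big(1-\frac{u(i,a)}b\Big)+\rho.
\]
The average of $1-u(i,a)/b$ over all cells is at most $|A|/(tm)\le\sqrt p$. Apply Lemma~\ref{lem:walk} to the functions $f_i(a)=\theta^{u(i,a+v)}$. The overall failure probability is at most
\[
\Exp\,\theta^{u-r}\le\rho^{-r/b}(\sqrt p+2\rho)^w\le p^{\,w/4-Dr/b}\le p^{\,Dr/b}\le\eta,
\]
where the last three steps use~\eqref{eq:rho},~\eqref{eq:t} and~\eqref{eq:b}, in this order.
\end{proof}

\subsection{The Property and Its Tester}\label{sec:property}

Assume that $\Sigma=\F$ and $N\le T^2$. Set
\[
n=\lceil(1-\delta/4)N\rceil\qquad\text{and}\qquad p=\sqrt{T/N}.
\]
Then $1/n\le p\le1-\delta/2$, and
\begin{equation}\label{eq:budget}
(1+\delta/4)T\le(1+\delta/4)(1-\delta/2)\,pN\le pn.
\end{equation}
Let $B$ be the constant of Lemma~\ref{lem:extractor} for $\delta/2$. We apply that lemma twice with these $n$ and $p$, each time with the least output length that satisfies the left inequality of~\eqref{eq:r}.
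\begin{itemize}
\item The \emph{check maps} $E'_{\sigma,v}$ have error $\eta'=1/(20N)$ and output length $r'$. Since $N\le T^2$, we have $r'=O(\Phi_1)$.
\item The \emph{step maps} $E_{\sigma,v}$ have error $\eta=1/(20B(k+r'))$ and output length $r$. Here $\log(n/\eta)=O(\log T)$ and $k\log(k+r')\le k\log k+2r'$, so $kr=O(\Phi_k)$.
\end{itemize}
For large $C$, both $r$ and $r'$ satisfy the right inequality of~\eqref{eq:r}.

\paragraph{The chain.} The seeds have lengths $\lambda_i=Br$ for $1\le i<k$, and $\lambda_k=Br'$. For $x\in\F^n$, let $F_0(x)$ be the first $\lambda_1$ symbols of $x$. For $1\le i<k$ and $\sigma\in\F^{\lambda_i}$, put $g_i=\lceil\lambda_{i+1}/r\rceil$ and let
\[
F_i^\sigma(x)=\text{the first $\lambda_{i+1}$ symbols of }\big(E_{\sigma,1}(x),\dots,E_{\sigma,g_i}(x)\big).
\]
There are enough step maps, because $g_ir=O(\Phi_k)$ is at most $n/B$. Define
\[
\sigma_1(x)=F_0(x),\qquad\sigma_{i+1}(x)=F_i^{\sigma_i(x)}(x)\quad(1\le i<k).
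\]
For $0\le i<k$, the \emph{$i$'th link} of $x$ is the set of coordinates read by the map that produces $\sigma_{i+1}(x)$. Link $0$ is fixed, and link $i\ge1$ is determined by $\sigma_i(x)$. We have
\begin{equation}\label{eq:chain}
\sum_{i=1}^{k-1}g_i\le B(k+r').
\end{equation}
The links have total size at most $\lambda_1+B\sum_{i=1}^{k-1}(\lambda_{i+1}+r)=O(\Phi_k)$. For large $C$ this is at most $\delta T/4$.

\paragraph{The checks.} Put $g=\lfloor\delta N/(8Br')\rfloor$, which is at most the number of check maps. For $\sigma\in\F^{\lambda_k}$, let
\[
F_k^\sigma(x)=\big(E'_{\sigma,1}(x),\dots,E'_{\sigma,g}(x)\big)\in\F^{L},\qquad\text{where }L=gr'.
\]
For large $C$ we have $\gamma N\le L\le N-n$, where $\gamma=\delta/(16B)$. Write an input as $(x,y,y')\in\F^n\times\F^L\times\F^{N-n-L}$, where $y'$ is padding. The property is
\[
\cP=\big\{(x,y,y')\;:\;y=F_k^{\sigma_k(x)}(x)\big\}.
\]
It contains exactly an $s^{-L}$ fraction of all strings.

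\begin{lemma}\label{lem:upper}
For every $\eps\in(0,1]$, the property $\cP$ has a one-sided $k$-round-adaptive $\eps$-tester with $O(\Phi_k+\Phi_1/\eps)$ queries, whose first batch is $[\lambda_1]$.
\end{lemma}
\begin{proof}
In batch $i$, for $0\le i<k$, the tester reads link $i$ and computes $\sigma_{i+1}=\sigma_{i+1}(x)$. Split $y$ into blocks $y_1,\dots,y_g\in\F^{r'}$. In batch $k$, the tester picks $\lceil2/\eps\rceil$ independent uniform indices $v\in[g]$, and accepts if $y_v=E'_{\sigma_k,v}(x)$ for all of them. Each check costs at most $(B+1)r'=O(\Phi_1)$ queries.

Members of $\cP$ are always accepted. For any input, correcting the blocks $y_v$ that fail their checks leaves $x$, and hence $\sigma_k$, unchanged. The result therefore lies in $\cP$. So if the input is $\eps$-far from $\cP$, then more than $\eps N/r'\ge\eps g$ checks fail, and the tester rejects with probability at least $1-e^{-2}$.
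\end{proof}

\subsection{The Lower Bound: Always One Seed Behind}

\begin{lemma}\label{lem:lower}
There is $\eps_0>0$, depending only on $\delta$, such that $\Q_{k-1}(\cP,\eps_0)>T$.
\end{lemma}

Let $\mathcal Y$ be the uniform distribution on $\cP$, and let $\mathcal U$ be the uniform distribution on $\F^N$. Choose $\eps_0\in(0,1/2)$ with $h(\eps_0)+\eps_0\le\gamma/2$, where $h$ is the binary entropy function.

\begin{claim}\label{clm:far}
A string drawn from $\mathcal U$ is $\eps_0$-close to $\cP$ with probability at most $1/20$.
\end{claim}
\begin{proof}
A Hamming ball of relative radius $\eps_0$ contains at most $2^{h(\eps_0)N}s^{\eps_0N}\le s^{\gamma N/2}$ strings. So the probability is at most $s^{-L+\gamma N/2}\le2^{-\gamma N/2}$, which is at most $1/20$ for large $C$.
\end{proof}

\begin{claim}\label{clm:indist}
For every $(k-1)$-round-adaptive algorithm with at most $T$ queries, the probabilities of accepting under $\mathcal Y$ and under $\mathcal U$ differ by at most $1/10$.
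\end{claim}
\begin{proof}
By averaging, assume that the algorithm is deterministic. Its batches are numbered $0,\dots,k-1$. We help it in two ways: it receives $y$ and $y'$ at the start, and link $i$ is added to its batch $i$ for each $0\le i<k$. The latter is legitimate, since link $i$ is determined by the contents of the earlier links.

For $0\le i\le k$, let $A_i\subseteq[n]$ be the set of coordinates of $x$ in the enlarged batches $0,\dots,i-1$. Thus $A_0=\emptyset$, and $|A_i|\le(1+\delta/4)T\le pn$ by~\eqref{eq:budget}. Let
\[
\view_i=(y,\,y',\,A_i,\,x|_{A_i}).
\]
Every input that agrees with a given value of $\view_i$ produces the same first $i$ batches and the same answers to them. This has two consequences.
\begin{enumerate}[(a)]
\item $\view_i$ determines $\sigma_1,\dots,\sigma_i$. If $i<k$, it also determines $A_{i+1}$.
\item Under $\mathcal U$, conditioned on $\view_i$, the coordinates of $x$ outside $A_i$ are independent and uniform.
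\end{enumerate}
Write $F_i$ for $F_i^{\sigma_i}$ when $i\ge1$. Let $\mathcal G_i$ be the event that the linear map $F_i$ is hidden from $A_i$. By (a), both $F_i$ and $\mathcal G_i$ are determined by $\view_i$. The event $\mathcal G_0$ always holds.

Let $1\le i\le k$. Under $\mathcal U$, condition on a value of $\view_{i-1}$ for which $\mathcal G_{i-1}$ holds. By (a), the set $A_i$ and the map $F_{i-1}$ are now fixed. By (b), the seed $\sigma_i=F_{i-1}(x)$ is uniform. We may therefore apply the hiding guarantee of Lemma~\ref{lem:extractor} to the set $A_i$ and the seed $\sigma_i$. The maps that make up $F_i$ read disjoint sets of coordinates, so $\mathcal G_i$ holds if each of them is hidden from $A_i$. Hence $\mathcal G_i$ fails with conditional probability at most $g_i\eta$ if $i<k$, and at most $g\eta'$ if $i=k$. By~\eqref{eq:chain},
\[
\Pr_{\mathcal U}[\neg\mathcal G_k]\le\sum_{i=1}^k\Pr_{\mathcal U}[\mathcal G_{i-1}\wedge\neg\mathcal G_i]\le B(k+r')\eta+N\eta'=\frac1{10}.
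\]

Now let $\omega$ be a value of $\view_k$ for which $\mathcal G_k$ holds. Under $\mathcal U$ and conditioned on $\omega$, the string $y$ is fixed and $F_k(x)$ is uniform. So $\Pr_{\mathcal U}[\cP\mid\omega]=s^{-L}=\Pr_{\mathcal U}[\cP]$. By Bayes' rule,
\[
\Pr_{\mathcal Y}[\omega]=\Pr_{\mathcal U}[\omega\mid\cP]=\Pr_{\mathcal U}[\omega].
\]
Such values $\omega$ have total probability at least $9/10$. The two distributions of $\view_k$ are therefore within total variation distance $1/10$, and $\view_k$ determines the output.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
An $\eps_0$-tester accepts with probability at least $2/3$ under $\mathcal Y$. By Claim~\ref{clm:far}, it accepts with probability at most $1/3+1/20$ under $\mathcal U$. The difference exceeds $1/10$. By Claim~\ref{clm:indist}, a $(k-1)$-round-adaptive $\eps_0$-tester must make more than $T$ queries.
\end{proof}

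\section{An Adaptivity Hierarchy for a Single Property}\label{sec:profile}

We now combine the properties of Theorem~\ref{thm:main} so as to prescribe the complexity at all levels at once.

\begin{theorem}\label{thm:profile}
For every $\delta\in(0,1/2]$ there are $C_1,\eps_1>0$ such that the following holds. Let $K\ge1$, and let $N\ge q_0\ge\dots\ge q_K\ge2$ be integers with $q_K\ge C_1K\log q_0$. Then there is a property $\cP\subseteq\{0,1\}^N$ such that, for every $0\le k\le K$,
\[
(1-\delta)q_k<\Q_k(\cP,\eps_1)\le q_k.
\]
Moreover, $\Q_k(\cP,\eps)\le q_k+O_\delta((\log q_0)/\eps)$ for all $\eps\in(0,1]$. The upper bounds hold with one-sided error.
\end{theorem}

The proximity parameter $\eps_1$ does not depend on the number of levels. Concatenating one hard property per level would not achieve this. We instead take a union of the hard properties, with a header that names the one in use.

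\begin{proof}
Implicit constants depend only on $\delta$, and $C_1$ is chosen last. For $j\in[K+1]$, let
\[
n_j=\lfloor(1-\delta/2)q_{j-1}\rfloor\qquad\text{and}\qquad T_j=\lfloor(1-\delta)q_{j-1}\rfloor.
\]
For large $C_1$ we have $T_j\le(1-\delta/4)n_j$. With length $n_j$, threshold $T_j$ and $s=2$, we have $\Phi_j=O(K\log q_0)$ and $\Phi_1=O(\log q_0)$. So Theorem~\ref{thm:main} applies with $\delta/4$ and $j$ rounds. It gives $\cP_j\subseteq\{0,1\}^{n_j}$ with $\Q_{j-1}(\cP_j,\eps_0)\ge T_j+1>(1-\delta)q_{j-1}$.

Split the input into a \emph{header} of length $N_1=\lceil\delta N/2\rceil$ and a \emph{body} of length $N_2=N-N_1$. Then $N_2\ge n_j$ for all $j$, and $N_2\ge N/2$. Let $h_1,\dots,h_{K+1}$ be distinct Hadamard codewords of a common length $\ell\le2K+2\le N_1$. Their pairwise distance is $1/2$. Define
\[
Z(j,z)=\big(\rep_{N_1}(h_j),\rep_{N_2}(z)\big),\qquad\cP=\{Z(j,z):j\in[K+1],\ z\in\cP_j\},
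\]
and put $\eps_1=\min(\delta/10,\eps_0/4)$.

\emph{Lower bound.} If $z\in\cP_{k+1}$, then $Z(k+1,z)\in\cP$. Suppose that $z$ is $\eps_0$-far from $\cP_{k+1}$. By~\eqref{eq:rep}, the string $Z(k+1,z)$ is at distance more than $\eps_0/4$ from the members of $\cP$ with the same header, and at distance at least $\delta/8$ from the others. So it is $\eps_1$-far from $\cP$. A query to $Z(k+1,z)$ costs at most one query to $z$, and hence
\[
\Q_k(\cP,\eps_1)\ge\Q_k(\cP_{k+1},\eps_0)>(1-\delta)q_k.
\]

\emph{Upper bound.} In its first batch, the tester reads the first $\ell$ bits of the header, the first $n_{k+1}$ bits of the body, and $\lceil4/\eps\rceil$ random positions of the input. It rejects unless the $\ell$ header bits form some $h_j$. Let $z$ denote the first $n_j$ bits of the body. The tester then
\begin{enumerate}[(1)]
\item checks that the input agrees with $Z(j,z)$ at the random positions, and
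\item tests $z$ for $\cP_j$ with proximity parameter $\eps/4$.
\end{enumerate}
If $j>k$, then $n_j\le n_{k+1}$, so all of $z$ is known and no further query is needed. If $j\le k$, then the bits of $z$ needed for (1) are read in the second batch, and (2) uses the $j$-round-adaptive tester of Theorem~\ref{thm:main}. The first batch of that tester lies in a prefix of $z$ of length $O(K\log q_0)\le n_{k+1}$, which has already been read. So $j+1\le k+1$ batches suffice.

Members of $\cP$ are always accepted. If the input is $\eps$-far from $\cP$, then by~\eqref{eq:rep} either $z$ is $\eps/4$-far from $\cP_j$ or the input is $\eps/2$-far from $Z(j,z)$. In both cases it is rejected with probability at least $2/3$. The number of queries is at most
\[
(1-\delta/2)q_k+O\big((K+1/\eps)\log q_0\big),
\]
which gives both upper bounds for large $C_1$.
\end{proof}

\section{On Removing a Round: The Hierarchy Is Tight}\label{sec:converse}

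We now show that the terms of $\Phi_k$ are necessary for every property.

\begin{theorem}\label{thm:converse}
Let $\delta\in(0,1/2]$, $|\Sigma|=s\ge2$, $k\ge1$ and $4\le T\le(1-\delta)N$. Suppose that $\cP\subseteq\Sigma^N$ satisfies $\Q_{k-1}(\cP,\eps)>T$. Then
\begin{enumerate}[(i)]
\item $\displaystyle\Q_k(\cP,\eps)=\Omega_\delta\left(\min\left\{T,\ k+\frac{k\log T}{\log s}+\frac{k\log k}{\log(N/T)}\right\}\right)$; and
\item if $\eps\ge2/\sqrt N$, then $\displaystyle\Q_k(\cP,\eps/2)=\Omega\left(\frac{\log N}{\log(N/T)+\log\log(sN)}\right)$.
\end{enumerate}
\end{theorem}

For $s=2$, item (i) gives the last sentence of Theorem~\ref{thm:intro1}. It also shows that when $k=\Omega(N/\log N)$, a linear lower bound for $k-1$ rounds implies a linear lower bound for $k$ rounds. So the range of $k$ in that theorem is optimal up to a constant factor.

In general, item (i) accounts for every term of $\Phi_k$ except
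\[
\frac{\log N}{\log(N/T)}=1+\frac{\log T}{\log(N/T)}=O_\delta(\log T).
\]
This term is dominated by the others if $\log s=O(k)$ or $k\log k\ge\log N$. Item (ii) matches it if $T\le N/\log(sN)$, and is always within a factor $O_\delta(\log\log(sN))$ of it. This establishes the optimality claims of the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
A tester with at most $k$ queries has at most $k$ non-empty batches, so it can be made $(k-1)$-round-adaptive. Hence $\Q_k(\cP,\eps)>\min(k,T)$.

By Remark~\ref{rem:conv}, there is a $k$-round-adaptive $\eps$-tester with error $1/10$ and $q=O(\Q_k(\cP,\eps))$ queries. For (i), we may assume that $q\le T/2$. Proposition~\ref{prop:merge} gives $s^{40q/k}\ge T/2\ge\sqrt T$, so $q=\Omega(k\log T/\log s)$. If $k\ge36$, then Proposition~\ref{prop:luck} gives $(6/k)^{k/(2q)}\ge T/(20N)$, so
\[
q\ge\frac{k\log(k/6)}{2\log(20N/T)}=\Omega_\delta\left(\frac{k\log k}{\log(N/T)}\right).
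\]
If $k<36$, then this term is $O_\delta(k)$. This proves (i).

For (ii), take instead an $\eps/2$-tester with error $1/10$ and $q=O(\Q_k(\cP,\eps/2))$ queries. We may assume that $q\le\log N$. Proposition~\ref{prop:sample} gives
\[
T<\Q_0(\cP,\eps)=O\big(\log^2(sN)\cdot N^{1-1/(20q)}\big),
\]
and (ii) follows by taking logarithms.
\end{proof}

In the three propositions below, $\cT$ is a $k$-round-adaptive $\eps$-tester for $\cP$ with error at most $1/10$ and at most $q$ queries, where $k,q\ge1$. Its batches $Q_0,\dots,Q_k$ are disjoint.

\subsection{Merging Two Batches}

Canonne and Gur~\cite{CG17} merge two consecutive batches by enumerating the answers to the first. For binary strings this costs $q(1+2^{q/k})$ queries. Choosing the pair at random makes the dependence on $q$ additive, which matters when $k$ is large.

\begin{proposition}\label{prop:merge}
$\Q_{k-1}(\cP,\eps)\le q+s^{40q/k}$.
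\end{proposition}
\begin{proof}
Put $r=20q/k$, pick a uniform $i\in\{0,\dots,k-1\}$, and simulate $\cT$. On reaching batch $i$, reject if $|Q_i|>r$. Otherwise, query $Q_i$ together with every batch $Q_{i+1}$ of size at most $r$ that results from some answer to $Q_i$. This adds at most $rs^r\le s^{2r}$ queries. Reject if the actual $Q_{i+1}$ has size more than $r$. Otherwise its answers are already known, and the simulation continues with one batch saved.

For each run of $\cT$, the average of $|Q_i|+|Q_{i+1}|$ over $i$ is at most $2q/k$. By Markov's inequality, the simulation stops early with probability at most $1/10$. Its total error is at most $1/5$.
\end{proof}

\subsection{Reading a Batch in Advance}

The next argument extends to all testers the way in which Nisan and Wigderson~\cite{NW93} save a round in pointer chasing.

\begin{proposition}\label{prop:luck}
If $k>6$, then $\Q_{k-1}(\cP,\eps)\le q+10N(6/k)^{k/(2q)}$.
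\end{proposition}
\begin{proof}
Let $S$ contain each coordinate independently with probability $p=(6/k)^{k/(2q)}$. Reject if $|S|>10pN$, which has probability at most $1/10$. Otherwise simulate $\cT$, adding $S$ to the first batch and skipping each later batch that is contained in $S$. Reject if more than $k$ batches are needed.

Fix the input and the coins of $\cT$. At least $k/2$ of the batches $Q_1,\dots,Q_k$ have size at most $2q/k$. Each of these lies in $S$ with probability at least $6/k$, independently, since they are disjoint. So the probability that none of them lies in $S$ is at most $e^{-3}<1/20$. The total error is at most $1/4$.
\end{proof}

\subsection{Removing All Rounds}\label{sec:sample}

The last reduction belongs to the line of work that replaces queries by random samples~\cite{FLV15,DGL20,GGS25,GGS26}. Its strategy is the one that Goldberg, Gur and Saraogi~\cite{GGS26} use for relaxed decoders: guess the heavily queried coordinates and their contents, and estimate the acceptance probability by a capped estimator. The choice of threshold is a form of the spreadness extraction of~\cite{GGS25}; see also Carenini's result for non-adaptive testers, described in~\cite{GGS26}. We give a proof because we need the statement for adaptive testers over arbitrary alphabets.

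\begin{proposition}\label{prop:sample}
$\Q_0(\cP,2\eps)=O\big(q\log(sN)\cdot N\cdot(\eps N)^{-1/(10q)}\big)$.
\end{proposition}
\begin{proof}
Put $\kappa=(\eps N/q)^{1/(10q)}$, $\Lambda=10^5q\log(sN)$ and $p=\Lambda/\kappa$. Since $q^{1/(10q)}\le2$, it suffices to give a tester with at most $10pN$ queries. If $p\ge1$, it can read the whole input, so assume that $p<1$.

Let $\pi_R$ be the probability of the coin sequence $R$ of $\cT$. A \emph{guess} consists of a level $\ell\in\{0,\dots,10q-1\}$, a set $H\subseteq[N]$ with $|H|\le q\kappa^\ell$, and an assignment to $H$. Given an input $z$ and a guess, let $z'$ be $z$ overwritten by this assignment. Let $U_R$ be the set of coordinates outside $H$ that $\cT$ queries on $z'$ with coins $R$, and let $w_R=\pi_Rp^{-|U_R|}$. A set $S\subseteq[N]$ \emph{confirms} the guess if there is a set $\mathcal R$ of coin sequences such that
\begin{enumerate}[(1)]
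\item for each $R\in\mathcal R$, the tester $\cT$ accepts $z'$ with coins $R$, and $U_R\subseteq S$;
\item $\sum_{R\in\mathcal R}w_R\ge1/2$; and
\item the loads $c_i=\sum_{R\in\mathcal R:\,i\in U_R}w_R$ satisfy $\sum_ic_i^2\le80/(\Lambda\kappa^\ell)$.
\end{enumerate}
The runs in (1) read only $H\cup S$. So whether $S$ confirms a guess can be decided from $z|_S$.

The new tester puts each coordinate in $S$ independently with probability $p$. It rejects if $|S|>10pN$, which has probability at most $1/10$. Otherwise it reads $z|_S$, and accepts if $S$ confirms some guess. In the analysis below, $S$ is not conditioned on its size.

\emph{Completeness.} Let $z\in\cP$. Let $Q^R$ be the set that $\cT$ queries on $z$ with coins $R$, and let $d_i=\Pr_R[i\in Q^R]$. For $\ell\ge0$, put $H_\ell=\{i:d_i>\kappa^{-\ell}\}$. These sets increase with $\ell$, and $|H_\ell|\le q\kappa^\ell$.

Call $\ell$ \emph{bad} for $R$ if $|Q^R\cap(H_{\ell+j}\setminus H_\ell)|\ge j$ for some $j\ge1$. At most $q$ levels are bad for $R$. Indeed, take the least bad $\ell$ and a corresponding $j$, and charge the levels $\ell,\dots,\ell+j-1$ to $j$ elements of $Q^R\cap(H_{\ell+j}\setminus H_\ell)$. Then continue from the least bad level that is at least $\ell+j$. Every bad level is charged, and no element is used twice.

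Hence some $\ell<10q$ is bad with probability at most $1/10$. Consider the guess $(\ell,H_\ell,z|_{H_\ell})$, for which $z'=z$. Let $\mathcal R_0$ consist of the accepting $R$ for which $\ell$ is not bad. It has probability at least $4/5$.

Fix $R\in\mathcal R_0$, and list $U_R$ as $i_1,i_2,\dots$ in non-increasing order of $d_i$. Since $\ell$ is not bad, $i_j\notin H_{\ell+j}$, that is, $d_{i_j}\le\kappa^{-\ell-j}$. If $U_{R'}$ meets $U_R$ and $j$ is the largest index with $i_j\in U_{R'}$, then $|U_R\cap U_{R'}|\le j$. Therefore
\[
\Delta:=\sum_{R,R'\in\mathcal R_0}\pi_R\pi_{R'}\,|U_R\cap U_{R'}|\,p^{-|U_R\cap U_{R'}|}\le\sum_{j\ge1}\kappa^{-\ell-j}jp^{-j}\le\frac4{\Lambda\kappa^\ell}.
\]
Take $\mathcal R=\{R\in\mathcal R_0:U_R\subseteq S\}$, so that (1) holds. The sum in (2) has mean at least $4/5$ and variance $\sum_{R,R'\in\mathcal R_0}\pi_R\pi_{R'}(p^{-|U_R\cap U_{R'}|}-1)\le\Delta$. The sum of squares in (3) has mean exactly $\Delta$. By the inequalities of Chebyshev and Markov, each of (2) and (3) fails with probability at most $1/20$. So the new tester accepts with probability at least $4/5$.

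\emph{Soundness.} Let $z$ be $2\eps$-far from $\cP$, and fix a guess. Since $|H|\le q\kappa^{10q}=\eps N$, the string $z'$ is $\eps$-far from $\cP$. Let $Y(S)$ be the sum of $w_R$ over all $R$ on which $\cT$ accepts $z'$ and $U_R\subseteq S$. Then $\Exp\,Y\le1/10$, so the family $\mathcal A=\{S:Y(S)\le1/4\}$ has probability at least $3/5$.

Suppose that $S$ confirms the guess, with loads $c_i$. Every $S'\in\mathcal A$ satisfies
\[
\frac14\ge Y(S')\ge\frac12-\sum_{i\in S\setminus S'}c_i.
\]
Together with (3), this gives $d(S,\mathcal A)^2\ge\Lambda\kappa^\ell/1280$. By Fact~\ref{fact:talagrand}, the guess is confirmed with probability at most $2\exp(-\Lambda\kappa^\ell/5120)$. There are at most $(sN+1)^{q\kappa^\ell}\le\exp(2q\kappa^\ell\log(sN))$ guesses of level $\ell$. So the probability that some guess is confirmed is at most $10q\cdot2e^{-17q}<1/10$.
\end{proof}

\end{document}
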